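\documentclass[12pt]{article}
\usepackage[vmargin=2.5cm,hmargin=2.2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\drift}{\mathcal{D}}
\newcommand{\be}{\bar{\epsilon}}

\begin{document}

\title{A short proof of the Zhang--Xu theorem on multidimensional indefinite stochastic Riccati equations with non-Markovian regime switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the multidimensional indefinite stochastic Riccati equation (SRE) of a zero-sum linear-quadratic game with a scalar state, regime switching and bounded random coefficients. Zhang and Xu proved that it has exactly one solution with first component in a prescribed interval, provided the control weights of the two players have opposite signs and exceed an explicit threshold in size. We give a short proof of this theorem, with the same threshold and the same interval, and without their nondegeneracy condition on the diffusion. Existence and uniqueness both rest on one differential inequality for an indefinite quadratic form of the state and its adjoint. The only backward stochastic differential equations (BSDEs) whose solvability we quote are linear with bounded coefficients. No approximation of the generator, comparison theorem, BMO estimate or verification theorem is needed.
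\end{abstract}

\section{Introduction}

Feedback solutions of zero-sum stochastic linear-quadratic (LQ) differential games are built from Riccati equations. For deterministic coefficients these are ordinary differential equations; see Yu \cite{Yu} and Sun \cite{Sun}. For random coefficients they are nonlinear BSDEs, called stochastic Riccati equations (SREs). In the one-player case, SREs go back to Bismut \cite{Bismut}. They were solved by Tang \cite{Tang} under the standard definiteness conditions, and by Sun, Xiong and Yong \cite{SXY} under uniform convexity. Hu, Shi and Xu \cite{HSX} treated the systems of SREs produced by regime switching.

Zhang and Xu \cite{ZX} introduced the corresponding system for a zero-sum game with a scalar state. Its quadratic term has no definite sign and depends on the unknown through the inverse of an indefinite matrix. Their main theorem states that the system has a unique solution in an explicit interval if the two control weights are sufficiently negative and sufficiently positive, respectively.

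Their proof has two separate parts. For existence, they approximate the generator by a doubly indexed family of Lipschitz functions, order the solutions by the multidimensional comparison theorem \cite{HP}, and apply a monotone stability theorem for quadratic BSDEs \cite[Lemma 9.6.6]{CZ} twice. For uniqueness, they identify the solution through the value of the game. This passes through a BMO estimate, a linear system with unbounded coefficients, the admissibility of the feedback controls and strategies, and a verification theorem. They point out that the logarithmic transformation of \cite{HSX} does not apply, and ask for a direct proof of uniqueness.

The closest later works that we know also rely on quadratic BSDE techniques. Tang, Li and Xiong \cite{TLX} construct positive solutions for a constrained game with jumps, under additional structural conditions, by a double truncation, comparison and two monotone limits. Huang, Shao, Wang and Zhang \cite{HSWZ} obtain a contraction for one-player SREs. Their argument uses the concavity of the generator, which is lost in a game.

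We prove the theorem of Zhang and Xu by linear methods. After freezing the other regimes, we consider the state $X$ and its adjoint $Y$, and estimate the drift of
\[
hX^2-Y^2/h
\]
for a positive deterministic function $h$ (Lemma \ref{lem:key}). This one estimate is used twice. When $h$ is the barrier function of \cite{ZX}, it shows that the Hamiltonian system is solvable and that $|Y|\leq h|X|$, which leads to the solution $P=Y/X$. When $h$ is a slightly larger constant, it shows that the closed-loop state of \emph{every} solution is square integrable, so that two solutions can be compared through their Wronskian. The resulting Lipschitz estimate gives uniqueness and also couples the regimes by contraction. The value of the game is never used.

Several ingredients are borrowed. The representation $P=Y/X$ is classical, and was developed for random coefficients in \cite{Tang,SXY}; see also Ma, Wu, Zhang and Zhang \cite{MWZZ} for the link between forward-backward systems, Riccati BSDEs and dominating ODEs. The Hilbert space approach to LQ games is that of Mou and Yong \cite{MY} and \cite{Sun}. Reversing the sign of one player to obtain a monotone operator is a standard device, used for instance in \cite{TLX}. Freezing the other components is usual for diagonally quadratic systems \cite{HT}, and the exponential test function in Lemma \ref{lem:exist} is usual for quadratic BSDEs \cite{Kob}. Indefinite quadratic Lyapunov functions are familiar from the invariant cone method in dynamics \cite{Woj}. Our contribution is the inequality of Lemma \ref{lem:key} and the observation that it yields both halves of the theorem.

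Section \ref{sec:PF} sets up the equation and states the theorem. Section \ref{sec:proof} contains the proof, and Section \ref{sec:end} some closing comments.

\section{Problem Formulation}\label{sec:PF}

Fix $T>0$ and an $n$-dimensional Brownian motion $W$ with augmented natural filtration $\{\mathcal{F}^W_t\}$. Write $\E_t=\E[\,\cdot\mid\mathcal{F}^W_t]$. All processes are progressively measurable for this filtration, and relations between them hold $\mathrm{d}t\otimes\mathrm{d}\mathbb{P}$-a.e. We denote by $L^2(\R^d)$ the Hilbert space of $\R^d$-valued processes with $\|v\|^2=\E\int_0^T|v|^2\dd t<\infty$.

Let $\M=\{1,\dots,l\}$ be the set of regimes, and let $q_{ij}\geq0$ for $i\neq j$ and $\sum_jq_{ij}=0$. Let $m=m_1+m_2$. For each $i\in\M$ we are given a bounded $\mathcal{F}^W_T$-measurable real random variable $G(i)$ and bounded processes
\begin{gather*}
A,K\in\R,\qquad C\in\R^n,\qquad B=\begin{bmatrix}B_1\\B_2\end{bmatrix}\in\R^m,\qquad D=[D_1,D_2]\in\R^{n\times m},\\
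R=R^\top=\begin{bmatrix}R_{11}&R_{12}\\R_{12}^\top&R_{22}\end{bmatrix}\in\R^{m\times m}.
\end{gather*}
The blocks have sizes $m_1$ and $m_2$, and the arguments $(t,i)$ are usually omitted. In the game of \cite{ZX}, $A,B,C,D$ are the coefficients of the state equation, $K,R,G$ are the weights in the payoff, and $(q_{ij})$ generates the regime process. The control $u_1\in\R^{m_1}$ maximizes and the control $u_2\in\R^{m_2}$ minimizes.

As in \cite{ZX}, choose positive constants $c_1,\bar c_2,c_3,\overline K,\overline G$ such that, in every regime and for $r=1,2$,
\begin{equation}\label{bounds}
\begin{gathered}
|K|\leq\overline K,\qquad |G|\leq\overline G,\qquad 2A+|C|^2+\max_{j,j'}q_{jj'}\leq c_1,\\
D_r^\top D_r\leq\bar c_2I_{m_r},\qquad |B_r+D_r^\top C|^2\leq c_3.
\end{gathered}
\end{equation}
With $\kappa=c_1l$, put
\[
\epsilon=\frac{8c_3(e^{\kappa T}-1)\big[\overline K(e^{\kappa T}-1)+\overline G\kappa e^{\kappa T}\big]}{\kappa^2},
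\qquad \be=\frac{\kappa\epsilon}{4c_3(e^{\kappa T}-1)}.
\]
The barrier function $p$ is the solution of
\begin{equation}\label{barrier}
-p'=\kappa p+\overline K+2c_3\be^2/\epsilon,\qquad p(T)=\overline G.
\end{equation}
It is decreasing, and
\[
p(0)=\Big[\overline Ge^{\kappa T}+\overline K\,\frac{e^{\kappa T}-1}{\kappa}\Big]+\frac{2c_3\be^2}{\epsilon}\,\frac{e^{\kappa T}-1}{\kappa}=\frac{\be}{2}+\frac{\be}{2}.
\]
Hence $0<\overline G\leq p\leq\be$ on $[0,T]$. The next assumption is in force throughout.

\begin{assumption}\label{ass}
In every regime, $R_{11}\leq-(\epsilon+\be\bar c_2)I_{m_1}$ and $R_{22}\geq(\epsilon+\be\bar c_2)I_{m_2}$.
\end{assumption}

For $|P|\leq\be$ and $\Lambda\in\R^n$, let
\[
\widehat R=R+PD^\top D,\qquad \widehat C=PB+D^\top(PC+\Lambda).
\]
Let $S=\operatorname{diag}(-I_{m_1},I_{m_2})$. For a symmetric block matrix $M$, the cross terms in $(Su)^\top Mu$ cancel and leave $-u_1^\top M_{11}u_1+u_2^\top M_{22}u_2$. Therefore
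\begin{equation}\label{coercive}
(Su)^\top Ru\geq(\epsilon+\be\bar c_2)|u|^2,\qquad (Su)^\top\widehat Ru\geq\epsilon|u|^2,\qquad u\in\R^m.
\end{equation}
In particular $\widehat R$ has an inverse of norm at most $1/\epsilon$, and we may set
\[
\Theta(t,i,P,\Lambda)=-\widehat R^{-1}\widehat C,\qquad H_1(t,i,P,\Lambda)=-\widehat C^\top\widehat R^{-1}\widehat C=\widehat C^\top\Theta.
\]
The SRE of \cite{ZX} is the system
\begin{equation}\label{SRE}
\left\{
\begin{aligned}
\mathrm{d}P(t,i)&=-\Big[K+P(t,i)(2A+|C|^2)+2C^\top\Lambda(t,i)+H_1(t,i,P(t,i),\Lambda(t,i))\\
&\qquad\quad+\sum_{j\in\M}q_{ij}P(t,j)\Big]\dd t+\Lambda(t,i)^\top\dd W(t),\\
P(T,i)&=G(i),\qquad |P(\cdot,i)|\leq\be,\qquad i\in\M.
\end{aligned}
\right.
\end{equation}

\begin{definition}
A solution of \eqref{SRE} is a family $(P(\cdot,i),\Lambda(\cdot,i))_{i\in\M}$, with $P(\cdot,i)$ continuous and $\Lambda(\cdot,i)\in L^2(\R^n)$, for which all the relations in \eqref{SRE} hold, including the bound on $P$.
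\end{definition}

\begin{theorem}[Zhang and Xu \cite{ZX}]\label{main}
Under \eqref{bounds} and Assumption \ref{ass}, the SRE \eqref{SRE} has exactly one solution. It satisfies $|P(t,i)|\leq p(t)$ for all $t\in[0,T]$ and $i\in\M$.
\end{theorem}

\begin{remark}
Assumption \ref{ass} is the second of the three standing assumptions in \cite{ZX}. The other two are the uniform positive definiteness of $D_1^\top D_1$ and $D_2^\top D_2$, and the normalization $2\bar c_2<\epsilon$. We use neither.
\end{remark}

\section{Solvability of the SRE \eqref{SRE}}\label{sec:proof}

Fix a regime $i$ and a process $U=(U_j)_{j\in\M}$ with $|U_j|\leq\be$ for all $j$. Set
\begin{gather*}
a=A+\tfrac12q_{ii},\qquad k=K+\sum_{j\neq i}q_{ij}U_j,\\
F(P,\Lambda)=k+P(2a+|C|^2)+2C^\top\Lambda+H_1(P,\Lambda).
\end{gather*}
The \emph{frozen equation} with input $U$ is the scalar BSDE
\begin{equation}\label{frozen}
\mathrm{d}P=-F(P,\Lambda)\dd t+\Lambda^\top\dd W,\qquad P(T)=G,\qquad |P|\leq\be,\quad\Lambda\in L^2(\R^n).
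\end{equation}
A family solves \eqref{SRE} exactly when its $i$th member solves \eqref{frozen} with input $U=(P(\cdot,j))_{j\in\M}$, for every $i$.

Constants in this section depend only on the data of Section \ref{sec:PF}, and not on $i$ or $U$. The value of $c$ may change between occurrences. By \eqref{coercive}, there are $c$ and $c_4$ such that
\begin{equation}\label{growth}
|\Theta(P,\Lambda)|\leq c(1+|\Lambda|),\qquad |F(P,\Lambda)|\leq c_4(1+|\Lambda|^2)\qquad\text{for }|P|\leq\be.
\end{equation}

\subsection{The Hamiltonian system and the key inequality}

Consider the state equation and the adjoint equation
\begin{align}
\mathrm{d}X&=(aX+B^\top u)\dd t+(CX+Du)^\top\dd W,\label{state}\\
\mathrm{d}Y&=-(aY+C^\top Z+kX)\dd t+Z^\top\dd W,\label{adjoint}
\end{align}
and define the residual
\[
\eta=Ru+BY+D^\top Z.
\]
The Hamiltonian system consists of \eqref{state}, \eqref{adjoint} and $\eta=0$. Unless more is stated, $u$ and $Z$ need only be square integrable in time almost surely. We write $\drift V$ for the drift of an It\^o process $V$.

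For $\theta\in L^2(\R^m)$, the solution of \eqref{state} with $X(0)=1$ and feedback $u=\theta X$ is the continuous positive process
\[
X^\theta(t)=\exp\Big(\int_0^t\big(a+B^\top\theta-\tfrac12|C+D\theta|^2\big)\dd s+\int_0^t(C+D\theta)^\top\dd W\Big).
\]
We first record the usual correspondence between the Hamiltonian system and the Riccati equation.

\begin{lemma}\label{lem:link}
On a stochastic interval $[0,\tau]$, let $X>0$ satisfy \eqref{state} with $u=\theta X$, and let $\mathrm{d}P=-f\dd t+\Lambda^\top\dd W$ with $|P|\leq\be$. Let $Y=PX$, whose diffusion coefficient is $Z=X[P(C+D\theta)+\Lambda]$. Then \eqref{adjoint} and $\eta=0$ hold on $[0,\tau]$ if and only if $\theta=\Theta(P,\Lambda)$ and $f=F(P,\Lambda)$ there.
\end{lemma}

\begin{proof}
The product rule gives $\drift Y=X[-f+P(a+B^\top\theta)+\Lambda^\top(C+D\theta)]$. Hence
\begin{align*}
\eta&=X\big[\widehat R\theta+\widehat C\big],\\
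\drift Y+aY+C^\top Z+kX&=X\big[-f+k+P(2a+|C|^2)+2C^\top\Lambda+\widehat C^\top\theta\big].
\end{align*}
Both brackets vanish exactly when $\theta=\Theta(P,\Lambda)$ and $f=F(P,\Lambda)$.
\end{proof}

\begin{lemma}[Key inequality]\label{lem:key}
Let $(X,Y,Z,u)$ satisfy \eqref{state}--\eqref{adjoint}, and let $h:[0,T]\to(0,\infty)$ be a deterministic $C^1$ function. Put
\[
L_h=hX^2-\frac{Y^2}{h},\qquad \Gamma_h=h'+h(2a+|C|^2)+|k|+\frac{2c_3h^2}{\epsilon}.
\]
Then
\begin{equation}\label{key}
\drift L_h\leq\Gamma_h\Big(X^2+\frac{Y^2}{h^2}\Big)-\big[\epsilon+2\bar c_2(\be-h)\big]|u|^2+2(Su)^\top\eta.
\end{equation}
\end{lemma}

\begin{proof}
Write $V=Y/h$, $\zeta=Z-CY$, $\beta=B+D^\top C$ and $\mu=h'+h(2a+|C|^2)$. By It\^o's formula,
\begin{align*}
\drift(hX^2)&=\mu X^2+2hX\beta^\top u+h|Du|^2,\\
\drift(Y^2/h)&=-\mu V^2-2kXV+|\zeta|^2/h.
\end{align*}
Since $\eta=Ru+hV\beta+D^\top\zeta$, Young's inequality and \eqref{coercive} give
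\[
2(Su)^\top\eta\geq2(\epsilon+\be\bar c_2)|u|^2+2hV\beta^\top Su-h|DSu|^2-|\zeta|^2/h.
\]
Subtract the second and third relations from the first. The terms in $\zeta$ cancel, and we get
\begin{align*}
\drift L_h-2(Su)^\top\eta\leq{}&(\mu+|k|)(X^2+V^2)+2h\beta^\top(Xu-VSu)\\
&+h\big(|Du|^2+|DSu|^2\big)-2(\epsilon+\be\bar c_2)|u|^2.
\end{align*}
By the parallelogram law,
\[
|Du|^2+|DSu|^2=2|D_1u_1|^2+2|D_2u_2|^2\leq2\bar c_2|u|^2.
\]
The blocks of $\beta$ satisfy $|\beta_1|^2,|\beta_2|^2\leq c_3$, so
\begin{align*}
2h\beta^\top(Xu-VSu)&=2h(X+V)\beta_1^\top u_1+2h(X-V)\beta_2^\top u_2\\
&\leq\epsilon|u|^2+\frac{2c_3h^2}{\epsilon}(X^2+V^2).
\end{align*}
Inserting these two bounds proves \eqref{key}.
\end{proof}

\subsection{Existence for the frozen equation}

We use two textbook facts.
\begin{enumerate}
\item[(F1)] \emph{Linear equations with bounded coefficients} (see \cite{YZ} or \cite[Lemma 2.1]{SXY}). For $x\in\R$ and $u\in L^2(\R^m)$, equation \eqref{state} with $X(0)=x$ has a unique solution. Equation \eqref{adjoint} with $Y(T)=GX(T)$ then has a unique square integrable solution. The triple $(X,Y,Z)$ is linear in $(x,u)$, and
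\[
\E\sup_t\big(X(t)^2+Y(t)^2\big)+\|Z\|^2\leq c\,(x^2+\|u\|^2).
\]
\item[(F2)] \emph{The Lax--Milgram theorem.} A bounded linear operator $\mathcal T$ on a real Hilbert space is bijective if $\langle\mathcal Tu,u\rangle\geq\delta\|u\|^2$ for some $\delta>0$ and all $u$.
\end{enumerate}

\begin{lemma}\label{lem:exist}
If $|U_j|\leq p$ for all $j$, then \eqref{frozen} has a solution with $|P|\leq p$.
\end{lemma}

\begin{proof}
\textbf{Step 1: solving the Hamiltonian system.}
We have $2a+|C|^2\leq c_1+q_{ii}$ and $|k|\leq\overline K-q_{ii}p$. Since $p\leq\be$ and $c_1\leq\kappa$, \eqref{barrier} gives
\[
\Gamma_p\leq p'+c_1p+\overline K+2c_3\be^2/\epsilon\leq0.
\]
Take $(X,Y,Z)$ from (F1), and denote its residual by $\eta(x,u)$. Then $L_p(T)\geq0$, because $|G|\leq p(T)$. The stochastic integral in $L_p$ is a martingale, by (F1) and the Burkholder--Davis--Gundy inequality. So \eqref{key} with $h=p$ yields
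\begin{equation}\label{energy}
L_p(t)\geq\E_t\int_t^T\big(\epsilon|u|^2-2(Su)^\top\eta(x,u)\big)\dd s,\qquad t\in[0,T].
\end{equation}
If $x=0$, then $L_p(0)\leq0$, and hence $\langle S\eta(0,u),u\rangle\geq\frac\epsilon2\|u\|^2$. By (F2), the bounded linear operator $u\mapsto S\eta(0,u)$ is a bijection of $L^2(\R^m)$. We can thus choose $u$ with
\[
\eta(1,u)=\eta(1,0)+\eta(0,u)=0.
\]
Fix this $u$ and $x=1$. Now \eqref{energy} gives $L_p\geq0$, that is, $|Y|\leq p|X|$.

\textbf{Step 2: dividing by $X$.}
For $N\geq2$, let $\tau_N=\inf\{t:X(t)\leq1/N\}\wedge T$, and let $\tau=\lim_N\tau_N$. On each $[0,\tau_N]$, the ratio $P=Y/X$ is an It\^o process with $|P|\leq p$. Put
\[
\theta=u/X,\qquad \Lambda=Z/X-P(C+D\theta)\qquad\text{on }[0,\tau),
\]
and set both equal to zero on $[\tau,T]$. On $[0,\tau_N]$, the process $\Lambda$ is square integrable and is the diffusion coefficient of $P$. By Lemma \ref{lem:link}, we have there
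\begin{equation}\label{local}
\theta=\Theta(P,\Lambda),\qquad \mathrm{d}P=-F(P,\Lambda)\dd t+\Lambda^\top\dd W.
\end{equation}
With $\gamma=2c_4+2$, \eqref{growth} gives
\[
\drift e^{\gamma P}=\gamma e^{\gamma P}\big(\tfrac\gamma2|\Lambda|^2-F\big)\geq\gamma e^{\gamma P}\big(|\Lambda|^2-c_4\big).
\]
As $|P|\leq\be$, integrating this inequality bounds $\E\int_0^{\tau_N}|\Lambda|^2\dd t$ uniformly in $N$. Hence $\Lambda\in L^2(\R^n)$, and $\theta\in L^2(\R^m)$ by \eqref{growth}.

Now $X=X^\theta$ on every $[0,\tau_N]$, and $\min_{[0,T]}X^\theta>0$. Since $X(\tau_N)=1/N$ whenever $\tau_N<T$, almost every path has $\tau_N=T$ for all large $N$. Thus \eqref{local} holds on $[0,T]$, and $P(T)=Y(T)/X(T)=G$.
\end{proof}

\subsection{Stability of the frozen equation}

For $\lambda>0$ and a bounded $\R^l$-valued process $U$, let
\[
\|U\|_\lambda=\max_{j\in\M}\operatorname*{ess\,sup}_{(t,\omega)}e^{\lambda t}|U_j(t)|.
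\]
In the next lemma the inputs and the solutions need only be bounded by $\be$, and not by $p$.

\begin{lemma}\label{lem:stab}
There is a constant $c_5>0$ with the following property. If $(P,\Lambda)$ and $(\widetilde P,\widetilde\Lambda)$ solve \eqref{frozen} in the same regime with inputs $U$ and $\widetilde U$, then
\[
e^{\lambda t}|P(t)-\widetilde P(t)|\leq\frac{c_5}{\lambda}\,\|U-\widetilde U\|_\lambda\qquad\text{for all }t\in[0,T]\text{ and }\lambda>0.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: the closed-loop state is square integrable.}
Let $\theta=\Theta(P,\Lambda)$, which lies in $L^2(\R^m)$ by \eqref{growth}. Let $X=X^\theta$, $u=\theta X$ and $Y=PX$. By Lemma \ref{lem:link}, equations \eqref{state}--\eqref{adjoint} hold with $\eta=0$. Take for $h$ the constant $\rho=\be+\epsilon/(4\bar c_2)$. Since $|P|\leq\be<\rho$,
\[
0<(\rho-\be^2/\rho)X^2\leq L_\rho\leq\rho X^2.
\]
As $\Gamma_\rho$ is bounded and $Y^2/\rho^2\leq X^2$, \eqref{key} gives $\drift L_\rho\leq\nu L_\rho-\frac\epsilon2|u|^2$ for a constant $\nu>0$. Therefore
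\[
e^{-\nu t}L_\rho(t)+\frac\epsilon2\int_0^te^{-\nu s}|u|^2\dd s
\]
is a nonnegative local supermartingale, and so a supermartingale by Fatou's lemma. It follows that $u\in L^2(\R^m)$ and that
\begin{equation}\label{moment}
\E_t\big[X(s)^2\big]\leq cX(t)^2,\qquad t\leq s\leq T.
\end{equation}
By (F1), we also have $\E\sup_tX(t)^2<\infty$.

\textbf{Step 2: the Wronskian.}
Let $\tilde k,\widetilde X,\widetilde Y,\tilde u$ be the corresponding objects for $\widetilde U$ and $(\widetilde P,\widetilde\Lambda)$. The product rule and $\eta=0$ give
\[
\drift(\widetilde XY)=-kX\widetilde X+\tilde u^\top(BY+D^\top Z)=-kX\widetilde X-\tilde u^\top Ru.
\]
In the same way, $\drift(X\widetilde Y)=-\tilde kX\widetilde X-u^\top R\tilde u$. Since $R$ is symmetric, the process
\[
\widetilde XY-X\widetilde Y=(P-\widetilde P)X\widetilde X
\]
has drift $-(k-\tilde k)X\widetilde X$. It vanishes at $T$. Its local martingale part is bounded by $c\sup_tX(t)\widetilde X(t)$, which is integrable by Step 1, so it is a martingale. Consequently,
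\[
\big(P(t)-\widetilde P(t)\big)X(t)\widetilde X(t)=\E_t\int_t^T(k-\tilde k)X\widetilde X\dd s.
\]
Here $|k(s)-\tilde k(s)|\leq|q_{ii}|e^{-\lambda s}\|U-\widetilde U\|_\lambda$. Also $\E_t[X(s)\widetilde X(s)]\leq cX(t)\widetilde X(t)$, by \eqref{moment} and the Cauchy--Schwarz inequality. Divide by $X(t)\widetilde X(t)>0$ and use $\int_t^Te^{-\lambda s}\dd s\leq e^{-\lambda t}/\lambda$ to conclude.
\end{proof}

\subsection{Coupling the regimes}

\begin{proof}[Proof of Theorem \ref{main}]
Take $\lambda=2c_5$. The set $\mathcal B$ of processes $U$ with $|U_j|\leq p$ for all $j$ is complete under $\|\cdot\|_\lambda$. For $U\in\mathcal B$, let $\Phi(U)_i$ be the process $P$ given by Lemma \ref{lem:exist} in regime $i$. Then $\Phi$ maps $\mathcal B$ into itself, and by Lemma \ref{lem:stab} it is a contraction with constant $1/2$. Its fixed point, together with the associated processes $\Lambda$, solves \eqref{SRE} and is bounded by $p$.

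Let $(P,\Lambda)$ and $(\widetilde P,\widetilde\Lambda)$ be any two solutions of \eqref{SRE}, viewed as families indexed by $\M$. Apply Lemma \ref{lem:stab} in every regime with $U=P$ and $\widetilde U=\widetilde P$. This gives $\|P-\widetilde P\|_\lambda\leq\frac12\|P-\widetilde P\|_\lambda$, so $P=\widetilde P$. The martingale parts then agree, and $\Lambda=\widetilde\Lambda$.
\end{proof}

\begin{remark}
Along a solution, $L_\rho=X^2(\rho^2-P^2)/\rho$, and $\rho/(\rho^2-P^2)$ is the derivative of $\frac12\log\frac{\rho+P}{\rho-P}$. The weight in Lemma \ref{lem:stab} may thus be viewed as a two-sided counterpart of the logarithmic transformation in \cite{HSX}, with one logarithm for each player.
\end{remark}

\section{Conclusion}\label{sec:end}

Under the size condition of Zhang and Xu on the control weights, we derived the unique solvability of \eqref{SRE} from the inequality \eqref{key} and linear theory. The uniqueness part needs only Lemmas \ref{lem:link}, \ref{lem:key} and \ref{lem:stab}. It is independent of the existence part and of the value of the game, and so provides a direct argument of the kind asked for in \cite{ZX}.

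We have not revisited the construction of optimal control-strategy pairs, the cone-constrained equations or the portfolio applications in \cite{ZX}. The Wronskian cancellation uses the exact relation $\eta=0$, so the constrained case would need a further argument.

\end{document}
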